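**Research Article**

Claude

*Autonomous unpublished manuscript*

# The Proximal Point Algorithm Can Fail to Converge Strongly from Every Nonoptimal Starting Point in Smooth Convex Optimal Control

This paper asks whether the proximal point algorithm must be modified in order to converge strongly on optimal control problems. We fix a bound on the growth of the stepsizes and an injective linear control-to-state map that has continuous point evaluations and satisfies a condition on nodal sets. We then construct an infinitely differentiable running cost, strictly convex in the state, for which the algorithm converges strongly only if it starts at the optimal control. The assumptions hold for every controllable time-invariant linear system with at least two states and independent inputs. They also hold for distributed control of the Dirichlet problems for the Poisson equation in two or three dimensions and for the heat and wave equations on an interval. For these equations the smoothness is sharp: strong convergence holds for all solvable problems with strictly convex costs in a Denjoy–Carleman class if and only if the class is quasianalytic.

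## 1. Introduction

Consider a maximal monotone operator $T$ on a real Hilbert space $H$ and the problem of finding $z\in H$ with

$$0\in T(z). \tag{1.1}$$

The proximal point algorithm (PPA) of Martinet [1] replaces it by the subproblems

$$u^k\in u^{k+1}+\beta_kT(u^{k+1}). \tag{1.2}$$

Rockafellar [2] proved weak convergence when a solution exists and the stepsizes stay away from zero, and he asked whether the convergence is strong. Güler [3], building on an example of Baillon [4], showed that it need not be. Many strongly convergent modifications followed. Solodov and Svaiter [5] added a projection of the starting point, and Kamimura and Takahashi [6] averaged each iterate with a fixed anchor $u$. Huang, Liu, and Gao [7] combined the anchor with an inexact proximal step and a correction extending that of He, Liao, and Yang [8]:

$$
\begin{aligned}
u^k+e^k&\in\tilde u^k+\beta_kT(\tilde u^k),\\
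u^{k+1}&=\lambda_ku+\delta_kP_C\big[u^k-\alpha_k(u^k-\tilde u^k+e^k)\big]+\gamma_k\tilde u^k .
\end{aligned}\tag{1.3}
$$

They motivate this scheme by infinite-dimensional applications such as optimal control, and by stability under discretization.

The classical counterexamples do not show that these applications need an anchor. Those of [3, 4, 9, 10] use a function or a cone designed freely in a sequence space, and they establish failure for particular starting points. Recent work obtains failure for further methods [11–13]. In optimal control, however, the state equation is given, and the cost sees the control through pointwise values of the state. Without control cost or constraints, the problem is

$$\text{minimize}\quad f(u)=\int_\Omega L\big(x,(Ku)(x)\big)\,dx,\qquad u\in H, \tag{1.4}$$

where $K$ is the linear control-to-state map and $L(x,\cdot)$ is convex. Structure can force strong convergence, as it does for even functions [14, 15] and for certain moment problems [16]. For a constrained control problem, Pörner and Wachsmuth [17] cite Güler's example, report that they could not prove strong convergence of PPA, and turn to another method.

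We prove that the structure (1.4) permits complete failure. Suppose that $K$ is injective, has continuous point evaluations, and satisfies the nodal condition of Definition 2.2. Given any bound on the growth of the stepsizes, Theorem 3.5 provides a $C^\infty$ cost $L$, strictly convex in the state, for which PPA fails to converge strongly from *every* starting point other than the unique solution. The same cost defeats the gradient flow. For stepsizes below a prescribed bound, it also defeats the gradient method and the unanchored corrections of [7, 8] with a prescribed relative tolerance. We know of no earlier example of failure from every nonoptimal starting point, even among arbitrary convex functions.

When the point evaluations extend continuously to a compact closure of $\Omega$, we also determine how much regularity prevents this failure. For strictly convex costs the threshold is quasianalyticity (Corollary 3.8).

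Two ingredients are borrowed. Turning an iterate through many small angles, so that it loses little norm, underlies the examples in [4, 9, 18]. Controlling the total reaction of constraints by an interior direction is familiar from sweeping processes [19]. Our task is to produce the turns using only point evaluations of a prescribed state, and to arrange that no orbit escapes them.

Section 2 gives the definitions and auxiliary facts, and Section 3 proves the main results. Section 4 verifies the assumptions for standard state equations. Section 5 treats discretization, and Section 6 concludes.

## 2. Preliminaries

Throughout, $\Omega\subset\mathbb R^d$ is nonempty and open, and $X$ denotes either $\Omega$ or $\overline\Omega$.

**Definition 2.1.** A *state map* is an injective linear map $K:H\to C(X;\mathbb R^n)$ for which there is a norm-continuous map $a:X\times\mathbb R^n\to H$ such that

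$$c\cdot(Ku)(x)=\langle a(x,c),u\rangle\qquad(x\in X,\ c\in\mathbb R^n,\ u\in H). \tag{2.1}$$

A *probe* is a pair $p=(x,c)\in\Omega\times(\mathbb R^n\setminus\{0\})$, and $x$ is its *base point*. When $a(p)\ne0$, we write $\nu_p=a(p)/\|a(p)\|$.

**Definition 2.2.** A state map satisfies the *nodal condition* if, for every finite set $F$ of probes with distinct base points, there is $\chi\in H$ such that

- (i) $F$ lies in the open set of probes $U(\chi)=\{(x,c):c\cdot(K\chi)(x)>0\}$;
- (ii) each connected component of $U(\chi)$ that meets $F$ contains a sequence $\{p_i\}$ with $\nu_{p_i}\rightharpoonup0$.

For scalar states, (i) prescribes finitely many signs. In the applications, (ii) holds because the nodal domains reach the boundary, the initial time, or infinity. By (i), $\nu_p$ is defined and continuous on the whole set of probes.

**Definition 2.3.** A *weight sequence* is a positive sequence $M=\{M_l\}_{l\ge0}$ with $M_0=1$ and $M_l^2\le M_{l-1}M_{l+1}$. A smooth function on a Euclidean space belongs to $C\{M\}$ if, on each compact set, its derivatives of order $l$ are bounded by $C^{l+1}M_l$ for some $C$. The class is *quasianalytic* if

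$$\sum_{l\ge1}M_{l-1}/M_l=\infty. \tag{2.2}$$

The choice $M_l=l!$ gives the real analytic functions. The Gevrey classes, $M_l=(l!)^s$ with $s>1$, are not quasianalytic.

**Lemma 2.4** (see [20, Section 1.3]).

- (i) *If $\{s_l\}_{l\ge0}$ is positive and summable, there is a nonnegative $\psi\in C_c^\infty(\mathbb R)$ with integral one and $|\psi^{(l)}|\le2^l/(s_0\cdots s_l)$ for all $l$.*
- (ii) *If (2.2) holds, a function of one variable in $C\{M\}$ that vanishes with all its derivatives at a point is identically zero.*

Part (i) is usually stated for decreasing sequences. Decreasing rearrangement gives the form above.

**Lemma 2.5** (see [21, Theorem 18.15]). *Let $f$ be convex, with $f\ge f(0)=0$ and a $\frac12$-Lipschitz gradient. Then*

$$\|\nabla f(u)\|^2\le f(u)\le\langle\nabla f(u),u\rangle,\qquad 2\|\nabla f(u)\|^2\le\langle\nabla f(u),u\rangle. \tag{2.3}$$

*In particular, $\sqrt f$ is $\frac12$-Lipschitz.*

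**Lemma 2.6.** *Suppose that (2.2) fails. There is a smooth convex function $h$ that vanishes on $(-\infty,0]$, increases strictly on $[0,\infty)$, has bounded second derivative, and has the following property. Every neighborhood of a point $x_0\in\mathbb R^d$ supports a nonnegative $b\in C_c^\infty(\mathbb R^d)$ with $b(x_0)>0$ and $\int b=1$ such that, for each $c\in\mathbb R^n$ and $r>0$,*

$$\big|\partial^\alpha_{x,y}\,[\,b(x)h(-c\cdot y-r)\,]\big|\le C(1+|y|)M_{|\alpha|}, \tag{2.4}$$

*with $C$ independent of $x,y,\alpha$.*

*Proof.* Choose positive numbers $\rho_l\to\infty$ so that $s_l=\rho_lM_{l-1}/M_l$ is summable, and put $s_0=1$. The function $\psi$ of Lemma 2.4 satisfies $\sup_lA^l\|\psi^{(l)}\|_\infty/M_l<\infty$ for every $A>0$. Translate it so that its support begins at $0$, and define $h$ by $h''=\psi$ and $h(0)=h'(0)=0$. Take for $b$ a normalized product of rescaled translates of $\psi$. Estimate (2.4) follows because $M_iM_l\le M_{i+l}$ and $M_{l-1}/M_l$ is bounded. $\square$

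## 3. The Algorithm and Convergence Analysis

We treat several unanchored methods for (1.4) together.

**Algorithm 3.1.** Fix $\kappa>0$ and a nondecreasing function $G:[0,\infty)\to(0,\infty)$. Starting from $u^0\in H$, generate any points satisfying

$$u^{k+1}=u^k-\beta_k\nabla f(\tilde u^k),\qquad\|\tilde u^k-u^{k+1}\|\le\kappa\|\nabla f(\tilde u^k)\|. \tag{3.1}$$

The stepsizes may be adaptive. With $t_k=\sum_{i<k}\beta_i$, they must satisfy

$$0<\beta_k\le G(t_k),\qquad t_k\to\infty. \tag{3.2}$$

*Remark 3.2.* The choice $\tilde u^k=u^{k+1}$ gives PPA. The choice $\tilde u^k=u^k$ gives the gradient method with $\beta_k\le\kappa$. Any prescribed positive sequence with divergent sum satisfies (3.2) for $G(t)=\max\{\beta_k:t_k\le t\}$. The function $G(t)=1+t$ admits both $\beta_k=2^k$ and the choice $\beta_k=k+1$ used in [7].

Next, suppose that $u^k+e^k=\tilde u^k+\tau_k\nabla f(\tilde u^k)$ and $\|e^k\|\le\eta\|u^k-\tilde u^k\|$, where $\eta<1$, $0<\tau_k\le\bar\tau$, and $\sum\tau_k=\infty$. Without anchor and constraint, the correction in (1.3) is $u^k-\alpha_k\tau_k\nabla f(\tilde u^k)$. In [8], $\alpha_k=1$. In [7], $\alpha_k$ minimizes the distance from this point to $\tilde u^k$, and $\frac12\le\alpha_k\le1/(1-\eta)$. In both cases that distance is at most $\|e^k\|$. These methods are therefore covered with $\beta_k=\alpha_k\tau_k$ and $G\equiv\kappa=\bar\tau/(1-\eta)$.

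**Lemma 3.3.** *Let $f$ be as in Lemma 2.5, and let (3.1) hold with $\kappa=1$ and $\beta_k>0$. Then*

$$\beta_k\langle\nabla f(\tilde u^k),\tilde u^k\rangle\le\|u^k\|^2-\|u^{k+1}\|^2,\qquad\|\tilde u^k\|\le2\|u^{k+1}\|, \tag{3.3}$$

$$\|\tilde u^k-u^{k+1}\|^2\le f(\tilde u^k)\le4f(u^{k+1}), \tag{3.4}$$

$$(1+\beta_k)^{-2}f(u^k)\le f(u^{k+1})\le f(u^k), \tag{3.5}$$

$$\sum_{k\ge0}\beta_kf(u^{k+1})\le3\|u^0\|^2. \tag{3.6}$$

*Proof.* Write $g=\nabla f(\tilde u^k)$. By (2.3),

$$\|u^k\|^2-\|u^{k+1}\|^2\ge2\beta_k\langle g,u^{k+1}\rangle\ge2\beta_k\big(\langle g,\tilde u^k\rangle-\|g\|^2\big)\ge\beta_k\langle g,\tilde u^k\rangle .$$

Together with $\|g\|\le\frac12\|\tilde u^k\|$, this proves (3.3). Also,

$$\Big|\sqrt{f(\tilde u^k)}-\sqrt{f(u^{k+1})}\Big|\le\tfrac12\|g\|\le\tfrac12\sqrt{f(\tilde u^k)}.$$

This gives (3.4) and $f(u^{k+1})\le3f(\tilde u^k)$, and the latter yields (3.6) by (2.3) and (3.3). The first inequality in (3.5) follows from $\sqrt{f(u^k)}\le\sqrt{f(u^{k+1})}+\frac12\beta_k\|g\|$. The second follows from convexity, since $\|\nabla f(u^{k+1})-g\|\le\frac12\|g\|$ implies $\langle\nabla f(u^{k+1}),g\rangle\ge0$. $\square$

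The next lemma bounds the loss of norm independently of the number of steps.

**Lemma 3.4.** *Let $v^{k+1}=v^k+z^k+e^k$ in $H$ for $k'\le k<k''$. Let $w\in H$ and $\rho\in(0,\infty]$. Suppose that $\langle z^k,v^k+w\rangle\ge0$ whenever $\|v^{k+1}\|<\rho$. Then*

$$\|v^{k''}\|\ge\min\{\|v^{k'}\|,\rho\}-2\|w\|-\sum_k\|e^k\|. \tag{3.7}$$

*Proof.* Let $l$ be the last index in $[k',k'']$ with $\|v^l\|\ge\rho$, or let $l=k'$ if there is none. For $l\le k<k''$, the hypothesis gives $\|v^k+w+z^k\|\ge\|v^k+w\|$. Hence $\|v^{k+1}+w\|\ge\|v^k+w\|-\|e^k\|$. Summing proves (3.7). $\square$

We can now prove the main result.

**Theorem 3.5.** *Let $K$ be a state map satisfying the nodal condition, and let $\kappa$ and $G$ be as in Algorithm 3.1. Fix a nonquasianalytic class $C\{M\}$, a finite-dimensional subspace $E\subset H$, and $\varepsilon\in(0,1)$. There is a nonnegative $L\in C\{M\}$ on $\mathbb R^d\times\mathbb R^n$, with $L(x,\cdot)$ strictly convex for every $x\in X$, such that the function $f$ in (1.4) has these properties.*

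- (i) *It is finite and convex, its gradient is $1/(2\kappa)$-Lipschitz, and its only minimizer is $0$.*
- (ii) *Every sequence generated by Algorithm 3.1 converges weakly to $0$. If $u^0\ne0$, then $\inf_k\|u^k\|>0$.*
- (iii) *If $\|u^0\|\le1$, then $\|u^k\|\ge\|P_Eu^0\|-\varepsilon$ for all $k$.*
- (iv) *Every solution of $\dot u=-\nabla f(u)$ with $u(0)\ne0$ satisfies $\inf_{t\ge0}\|u(t)\|>0$.*

*Proof.* We may assume $\kappa=1$. For the general case, use the bound $G(\kappa t)/\kappa$ and divide the resulting cost by $\kappa$. Put

$$\theta=1/100,\qquad r_{-1}=r_0=\varepsilon,\qquad F_0=\emptyset.$$

The argument has four parts.

**Claim 1.** *For $m\ge1$ there are finite ordered sets $F_m\supset F_{m-1}$ of probes with distinct base points, unit vectors $\chi_m$, and numbers $r_m>0$ with the properties below. Here $P_m$ is the orthogonal projection onto $E+\operatorname{span}\{\nu_p:p\in F_m\}$, and*

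$$\ell_m=|F_{m-1}|+1,\qquad\eta_m=\frac{\theta r_{m-1}}{6\ell_m}.$$

- (a) *The first $\ell_m$ elements of $F_m$, called its seeds, satisfy $\|P_{m-1}\nu_s\|<\eta_m$, and $|\langle\nu_s,\nu_{s'}\rangle|<\eta_m$ for $s\ne s'$.*
- (b) *For every other $p\in F_m$, some earlier element $p^-$ of $F_m$ satisfies*
$$\|\nu_p-\nu_{p^-}\|<\tfrac12\theta r_{m-1}\langle\nu_p,\chi_m\rangle .$$
- (c) *For every $p\in F_m$,*
$$4r_m\le\theta r_{m-1}\min\{\langle\nu_p,\chi_m\rangle,\langle\nu_p,\chi_{m+1}\rangle\}.$$
- (d) *The union of the sets $F_m$ is dense in $\Omega\times\mathbb R^n$.*

The order of $F_m$ need not extend that of $F_{m-1}$.

Fix a countable base $\{O_m\}$ of nonempty open subsets of $\Omega\times\mathbb R^n$, and suppose that $F_{m-1}$ has been constructed. Choose a probe $q_m\in O_m$ with a new base point. Let $\chi_m$ be a unit vector supplied by the nodal condition for $F'=F_{m-1}\cup\{q_m\}$. If $m\ge2$, choose $r_{m-1}$ at this point so that (c) holds with index $m-1$.

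For each of the $\ell_m$ elements of $F'$ in turn, choose a seed in the same component of $U(\chi_m)$. Definition 2.2(ii) allows us to satisfy (a), because $P_{m-1}$ has finite rank. Join each seed to its element of $F'$ by a path in $U(\chi_m)$. On these compact paths $\langle\nu_p,\chi_m\rangle$ has a positive minimum, so sufficiently fine subdivisions satisfy (b).

List the seeds first, followed by the remaining subdivision points of each path in order. All the conditions just imposed are open. We can therefore perturb the entries other than the final endpoints to make all base points distinct. The resulting list is $F_m$, and $F'\subset F_m\subset U(\chi_m)$. This proves the claim. Note that (c) implies $r_m\le r_{m-1}/400$ for $m\ge1$.

**Claim 2.** *There is a cost $L$, with the stated regularity and convexity, that satisfies (i) and the estimates (3.12) and (3.14) below.*

Concatenate $F_1,F_2,\dots$ into a sequence $p_1,p_2,\dots$, keeping repetitions. Put $J_0=0$ and $J_m=|F_1|+\dots+|F_m|$. An index $j$ has *generation* $m(j)=m$ if $J_{m-1}<j\le J_m$. Write $p_j=(x_j,c_j)$, rescaling $c_j$ positively so that $a(x_j,c_j)=\nu_{p_j}=:\nu_j$.

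Use Lemma 2.6 to choose $b_j$, supported in $\Omega$, such that $\|a(x,c_j)-\nu_j\|\le\theta r_{m(j)}^2$ on its support. Define

$$g_j(u)=\int_\Omega b_j(x)\,h\big(-c_j\cdot(Ku)(x)-r_{m(j)}\big)\,dx. \tag{3.8}$$

This function is convex and nonnegative, vanishes at $0$, and has a Lipschitz gradient. For $\|u\|\le2$, the numbers $c_j\cdot(Ku)(x)$ and $\langle\nu_j,u\rangle$ differ by at most $r_{m(j)}/2$ on the support of $b_j$. Consequently, for such $u$,

$$
\begin{aligned}
\langle\nu_j,u\rangle\ge-r_{m(j)}/2&\ \Longrightarrow\ \text{the integrand in (3.8) vanishes},\\
g_j(u)\le h(r_{m(j)}/2)&\ \Longrightarrow\ \langle\nu_j,u\rangle\ge-2r_{m(j)}.
\end{aligned}\tag{3.9}
$$

Let $C_j$ be both a Lipschitz constant for $\nabla g_j$ and a constant in (2.4) for its integrand. We choose weights $\omega_j>0$ recursively and set

$$\gamma_j=\tfrac14\omega_jh(r_{m(j)}/2),\qquad\gamma_j'=\frac{\gamma_j}{(1+G(3/\gamma_j))^2},\qquad\zeta_j=\tfrac13\,2^{-j}\theta r_{m(j)}\gamma_j'. \tag{3.10}$$

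Take $\omega_j$ so small that $\gamma_j\le r_{m(j)}^2/64$, that $\gamma_j<\gamma_{j-1}$ if $j\ge2$, and that

$$\omega_jC_j\le2^{-j-2}\min\{1,\zeta_1,\dots,\zeta_{j-1}\}. \tag{3.11}$$

Put $f_0=\sum_j\omega_jg_j$. Let $S_0$ be the closed ball of radius $2$ about $0$, and let $S_j=\{u\in S_0:f_0(u)\le4\gamma_j\}$. By (3.9),

$$\langle\nu_i,u\rangle\ge-2r_{m(i)}\qquad(u\in S_j,\ i\le j). \tag{3.12}$$

Every probe recurs in all later generations. Thus a point $u$ in every $S_j$ satisfies $\langle a(p),u\rangle\ge0$ on a dense set of probes. It follows that $Ku=0$, so $u=0$. The sets $S_j$ are weakly compact and decreasing, so any sequence $u_j\in S_j$ tends weakly to $0$. Since $a$ is norm-continuous, for each compact $Q\subset X$ we obtain

$$\sup_{u\in S_j}\ \max_{x\in Q}|(Ku)(x)|\longrightarrow0. \tag{3.13}$$

We now add terms that make the cost strictly convex. Choose countably many functions $b$ from Lemma 2.6 whose positivity sets cover $X$ and whose supports meet $X$ in compact sets. Enumerate as $\hat g_1,\hat g_2,\dots$ all the functionals

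$$u\longmapsto\int_\Omega b(x)\,h\big(\pm(Ku)_i(x)-r\big)\,dx,\qquad1\le i\le n,\quad r\in\mathbb Q,\ r>0 .$$

Define $\hat C_l$ in the same way as $C_j$. By (3.13), $\hat g_l$ vanishes on some $S_{j(l)}$. Since $\hat g_l\ge0$, its gradient vanishes there too. Choose $\hat\omega_l>0$ with

$$\hat\omega_l\hat C_l\le2^{-l-2}\min\{1,\zeta_1,\dots,\zeta_{j(l)}\},$$

and put $f=f_0+\sum_l\hat\omega_l\hat g_l$.

Let $L$ be the corresponding sum of integrands. Then $L\in C\{M\}$ by (2.4), and (1.4) holds by monotone convergence. The gradient of $f$ is $\frac12$-Lipschitz. The convex function $f$ has no zero in $S_0$ except $0$, so (i) holds. The set $\{h''>0\}$ is open and accumulates at $0$. Hence, for fixed $x\in X$, the added integrands have the form $\sum_i\psi_i(y_i)$ with $\psi_i''>0$ away from $0$. Thus $L(x,\cdot)$ is strictly convex.

Finally, put $R_j=f-\sum_{i\le j}\omega_ig_i$. On $S_{j-1}$ the terms $\hat g_l$ with $j(l)<j$ have zero gradient. The Lipschitz constants of the gradients of the other terms of $R_j$ sum to at most $\zeta_j/2$. Therefore

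$$\|\nabla R_j(u)\|\le\zeta_j\qquad(u\in S_{j-1}). \tag{3.14}$$

**Claim 3.** *Suppose that (3.1) holds with positive stepsizes and that*

$$0<\|u^0\|\le1,\qquad\sum_k\beta_k=\infty,\qquad\beta_k\le G\big(3/f(u^k)\big)\quad(k\ge0). \tag{3.15}$$

*Put $k_0=0$, $k_j=\min\{k:f(u^k)\le\gamma_j\}$, and $N_m=\|P_mu^{k_{J_m}}\|$. Then*

$$N_m\ge N_{m-1}-9\theta r_{m-2}\qquad(m\ge1), \tag{3.16}$$

$$N_m\ge\min\{N_{m-1},r_{m-1}/4\}-7\theta r_{m-1}\qquad(m\ge2). \tag{3.17}$$

By Lemma 3.3, $f(u^k)$ is positive and decreases to $0$. Thus the indices $k_j$ are finite, nondecreasing, and unbounded. The same lemma shows that $\|u^k\|\le1$ and that $u^k,\tilde u^k\in S_j$ for $k\ge k_j$. From (3.5), (3.15), and then (3.6), we get

$$f(u^{k+1})>\gamma_j'\quad(k<k_j),\qquad\sum_{k<k_j}\beta_k\le3/\gamma_j'. \tag{3.18}$$

Call the steps $k_{j-1}\le k<k_j$ *phase $j$*. The phases $J_{m-1}<j\le J_m$ form *stage $m$*. Empty phases are allowed. For a step $k$ in phase $j$ and for $i\le j$, define

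$$\lambda_{ki}=\beta_k\omega_i\int_\Omega b_i(x)\,h'\big(-c_i\cdot(K\tilde u^k)(x)-r_{m(i)}\big)\,dx\ge0 .$$

Set $\lambda_{ki}=0$ for $i>j$. Wherever this integrand is nonzero, $-c_i\cdot K\tilde u^k\ge r_{m(i)}$. Moreover, every summand $g$ of $f$ satisfies $\langle\nabla g(u),u\rangle\ge0$. Hence (3.3) gives

$$\sum_{k,i}r_{m(i)}\lambda_{ki}\le1. \tag{3.19}$$

Fix a stage $m$. Throughout it, (3.12) gives

$$\langle\nu_p,u^k\rangle\ge-2r_{m-1},\qquad\langle\nu_p,\tilde u^k\rangle\ge-2r_{m-1}\qquad(p\in F_{m-1}). \tag{3.20}$$

All earlier probes belong to $F_{m-1}$. By (3.9), it follows that $\lambda_{ki}=0$ when $m(i)\le m-2$. The vector $-\beta_k\omega_i\nabla g_i(\tilde u^k)$, for $i\le j$, differs from $\lambda_{ki}\nu_i$ by at most $\theta r_{m(i)}^2\lambda_{ki}$. Over the stage, these differences sum to at most $\theta r_{m-1}$, by (3.19). The remainders $R_j$ contribute at most $\theta r_m$, by (3.14) and (3.18). Thus

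$$u^{k+1}=u^k+\sum_{m(i)\in\{m-1,m\}}\lambda_{ki}\nu_i+e^k,\qquad\sum_{k\text{ in stage }m}\|e^k\|\le2\theta r_{m-1}. \tag{3.21}$$

*The seed phases.* These run from $k'=k_{J_{m-1}}$ to $k''=k_{J_{m-1}+\ell_m}$. For each seed index $i$ of generation $m$, let $\mu_i$ be the sum of $\lambda_{ki}$ over these steps, and put $\mu=\sum_i\mu_i$. By (3.19) and (3.21),

$$u^{k''}-u^{k'}=\sum_i\mu_i\nu_i+v+e,$$

where $v=P_{m-1}v$, $\|v\|\le1/r_{m-1}$, and $\|e\|\le2\theta r_{m-1}$. Taking the inner product with $\nu_i$ and using (a), we obtain

$$\mu_i\le2+\eta_m\mu+\eta_m/r_{m-1}+2\theta r_{m-1}\le3+\eta_m\mu .$$

Since $\ell_m\eta_m\le\frac12$, summation gives $\mu\le6\ell_m$. After projection by $P_{m-1}$, the seed terms therefore have total norm at most $\mu\eta_m\le\theta r_{m-1}$.

Apply Lemma 3.4 with $v^k=P_{m-1}u^k$ and $z^k=\sum_{m(i)=m-1}\lambda_{ki}\nu_i$, counting the seed terms as errors. For $w=\theta r_{m-2}\chi_m$, property (c) and (3.20) give $\langle z^k,v^k+w\rangle\ge0$. Taking $\rho=\infty$, we find

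$$\|P_{m-1}u^{k''}\|\ge N_{m-1}-2\theta r_{m-2}-3\theta r_{m-1}. \tag{3.22}$$

If $m\ge2$, then throughout the stage (3.4) gives $\|\tilde u^k-u^{k+1}\|\le2\sqrt{\gamma_{J_{m-1}}}\le r_{m-1}/4$. By (3.9),

$$\|P_{m-1}u^{k+1}\|<r_{m-1}/4\quad\Longrightarrow\quad\lambda_{ki}=0\ \text{ whenever }m(i)=m-1. \tag{3.23}$$

We may therefore also use $w=0$ and $\rho=r_{m-1}/4$. This yields

$$\|P_{m-1}u^{k''}\|\ge\min\{N_{m-1},r_{m-1}/4\}-3\theta r_{m-1}. \tag{3.24}$$

*The remaining phases.* Let $k$ belong to such a phase $j$. By (3.12), $\langle\nu_i,u^k\rangle\ge-2r_m$ for $J_{m-1}<i<j$. In particular this applies to the probe $p_j^-$ in (b), so

$$\langle\nu_j,u^k\rangle\ge-2r_m-\tfrac12\theta r_{m-1}\langle\nu_j,\chi_m\rangle.$$

Property (c) now shows that

$$\langle\nu_i,u^k+\theta r_{m-1}\chi_m\rangle\ge0\qquad(J_{m-1}<i\le j). \tag{3.25}$$

Apply Lemma 3.4 with $v^k=P_mu^k$ and with $z^k$ equal to the whole sum in (3.21). For $w=\theta r_{m-2}\chi_m$ and $\rho=\infty$, its hypothesis follows from (3.20), (3.25), and (c). Thus

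$$N_m\ge\|P_mu^{k''}\|-2\theta r_{m-2}-2\theta r_{m-1}. \tag{3.26}$$

For $m\ge2$ we can also take $w=\theta r_{m-1}\chi_m$ and $\rho=r_{m-1}/4$, by (3.23) and (3.25). This gives

$$N_m\ge\min\{\|P_mu^{k''}\|,r_{m-1}/4\}-4\theta r_{m-1}. \tag{3.27}$$

Since $\|P_mu\|\ge\|P_{m-1}u\|$, inequalities (3.22) and (3.26) prove (3.16). Likewise, (3.24) and (3.27) prove (3.17).

**Claim 4.** *Assertions (ii)–(iv) hold.*

First assume (3.15). Let $m\ge2$ be the least index for which $\gamma_J<f(u^0)$, where $J=J_{m-1}$. Then $k_J\ge1$, and (3.18) gives $f(u^{k_J})>\gamma_J'$. On the other hand, convexity and (3.14) give $R_J(u^{k_J})\le\zeta_J<\gamma_J'$. Hence $g_i(u^{k_J})>0$ for some $i\le J$, and (3.9) implies $N_{m-1}\ge r_{m-1}/2$.

Use (3.17) at stage $m$ and (3.16) at all later stages. For every $l\ge m$,

$$N_l\ge\big(\tfrac14-7\theta\big)r_{m-1}-9\theta\sum_{i\ge m-1}r_i\ge\big(\tfrac14-17\theta\big)r_{m-1}.$$

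Since $\|u^k\|$ is nonincreasing and $k_{J_l}\to\infty$, we conclude that

$$\inf_k\|u^k\|\ge\tfrac{2}{25}\,r_{m-1}>0. \tag{3.28}$$

This bound does not depend on the stepsizes. Summing (3.16) from the first stage also gives

$$\inf_k\|u^k\|\ge N_0-27\theta\varepsilon\ge\|P_Eu^0\|-\varepsilon. \tag{3.29}$$

Now consider any sequence generated by Algorithm 3.1. By Lemma 3.3 it is bounded, and $t_kf(u^k)\le3\|u^0\|^2$. All its weak cluster points therefore minimize $f$, so $u^k\rightharpoonup0$. If $0<\|u^0\|\le1$, the same estimate and (3.2) imply (3.15). Thus (3.29) proves (iii).

Suppose that $u^0\ne0$ but $\inf_k\|u^k\|=0$. By (3.5), no iterate is zero. Choose $l$ with $\|u^l\|\le\frac12$. Then $t_kf(u^k)\le t_lf(u^k)+\frac34\le3$ for all large $k$. A tail of the sequence therefore satisfies (3.15), contrary to (3.28). This proves (ii).

Finally, a nonzero gradient trajectory never reaches $0$, by uniqueness for Lipschitz differential equations. If it enters the unit ball, restart it there. PPA with constant stepsize $\beta\le G(0)$ approximates it on bounded time intervals as $\beta\to0$. The bound (3.28) is independent of $\beta$ and passes to the limit. This proves (iv). $\square$

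*Remark 3.6.* Some growth bound is necessary. If $f$ has the unique minimizer $0$, then $(I+\beta\nabla f)^{-1}u\to0$ strongly as $\beta\to\infty$ for each $u$ (see [7, Lemma 2.8]). For fixed $f$ and $u^0$, sufficiently large successive stepsizes therefore force strong convergence.

We next show that the regularity in Theorem 3.5 cannot be improved. The proof combines the rescaling argument for convex functions of finite type (compare [22]) with a variant of the argument for even functions [14, 15, 23].

**Theorem 3.7.** *Let $K$ be a state map on a compact set $X=\overline\Omega$. Let $L$ belong to a quasianalytic class $C\{M\}$, with $L(x,\cdot)$ strictly convex for every $x\in X$. If (1.4) has a solution $z$, then PPA converges strongly to $z$ from every starting point whenever $\beta_k>0$ and $\sum_k\beta_k=\infty$.*

*Proof.* Put $D(x,y,v)=L(x,y+v)-L(x,y)-L_y(x,y)\cdot v$. We first show that for each $R>0$ there is $C$ with

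$$D(x,y,-v)\le C\,D(x,y,v)\qquad(x\in X,\ |y|,|v|\le R). \tag{3.30}$$

Otherwise the ratio tends to infinity along some $(x_i,y_i,s_ie_i)$ with $|e_i|=1$ and $s_i>0$. We may assume that $(x_i,y_i,e_i)\to(x,y,e)$. Strict convexity and compactness force $s_i\to0$. By Lemma 2.4(ii), the function $s\mapsto D(x,y,se)$ has a nonzero derivative at $0$ of some order $q\ge2$.

Let $A_i$ be the largest absolute coefficient of the Taylor polynomial of degree $q$ of $t\mapsto D(x_i,y_i,ts_ie_i)$. For large $i$ we have $A_i\ge cs_i^q$ with $c>0$, while the remainder is $O(s_i^{q+1})$ on $[-1,1]$. After division by $A_i$, a subsequence of these functions converges uniformly to a nonzero polynomial $Q$. It is convex and nonnegative on $[-1,1]$, and $Q(0)=0$. Hence $Q(1)>0$, since otherwise $Q$ would vanish on $[0,1]$. The ratio then tends to $Q(-1)/Q(1)<\infty$, a contradiction.

Write $v^k=u^k-z$, $\phi(v)=f(z+v)-f(z)$, and $g^i=\nabla f(u^{i+1})$. The values $\phi(v^k)$ are nonincreasing, and

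$$2\beta_i\phi(v^{i+1})\le2\beta_i\langle g^i,v^{i+1}\rangle\le\|v^i\|^2-\|v^{i+1}\|^2. \tag{3.31}$$

The states $Kv^k$ are uniformly bounded on $X$. Since $\nabla f(z)=0$, integration of (3.30) gives $\phi(-v^l)\le C\phi(v^l)$. For $i<l$, convexity now yields

$$-\langle g^i,v^l\rangle\le\langle g^i,v^{i+1}\rangle+\phi(-v^l)\le(1+C)\langle g^i,v^{i+1}\rangle .$$

Consequently, for $k<l$,

$$\|v^k-v^l\|^2=\|v^k\|^2-\|v^l\|^2-2\sum_{i=k}^{l-1}\beta_i\langle g^i,v^l\rangle\le(2+C)\big(\|v^k\|^2-\|v^l\|^2\big).$$

The sequence is Cauchy. Its limit minimizes $f$ by (3.31), and it equals $z$ because $f$ is strictly convex. $\square$

**Corollary 3.8.** *Let $K$ be a state map on a compact set $X=\overline\Omega$ that satisfies the nodal condition. Fix a weight sequence $M$ and positive stepsizes with divergent sum. Consider the solvable problems (1.4) with $L\in C\{M\}$ and $L(x,\cdot)$ strictly convex for all $x\in X$. The following are equivalent.*

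- (i) *For each such problem, PPA converges strongly from every starting point.*
- (ii) *For each such problem, PPA converges strongly from at least one nonoptimal starting point.*
- (iii) *The class $C\{M\}$ is quasianalytic.*

*Proof.* Clearly (i) implies (ii). Theorem 3.5 and Remark 3.2 show that (ii) implies (iii). Theorem 3.7 shows that (iii) implies (i). $\square$

## 4. Applications

We begin with ordinary differential equations.

**Theorem 4.1.** *Let $Ku=y$ be the solution of*

$$\dot y=A(t)y+B(t)u,\qquad y(0)=0,\qquad u\in L^2(0,T;\mathbb R^q), \tag{4.1}$$

*with $y(t)\in\mathbb R^n$ and $n\ge2$. Suppose that $A$ and $B$ are continuous on $[0,T]$, that each $B(t)$ has full column rank, and that the system is controllable on every subinterval. Then $K$ is a state map on $[0,T]$ satisfying the nodal condition. Hence Theorem 3.5 and Corollary 3.8 apply.*

*Proof.* Injectivity follows from (4.1). If $\Phi$ is the transition matrix, then

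$$a(t,c)(s)=\mathbf 1_{\{s<t\}}B(s)^{\mathsf T}\Phi(t,s)^{\mathsf T}c,$$

which is continuous in $(t,c)$ with values in $L^2$.

Consider probes $(t_i,c_i)$ with $0<t_1<\dots<t_N<T$. A nonzero constant control gives a state that does not vanish on $(0,\tau]$ for some $\tau<t_1$. Continue this control after $\tau$ so that $y(t_i)=c_i$ for all $i$.

Controllability also gives controls $u_v$, linear in $v\in\mathbb R^n$ and supported in $[\tau/2,\tau]$, with $(Ku_v)(\tau)=v$. Adding $u_v$ changes the state for $t\ge\tau$ to $y(t)+\Phi(t,\tau)v$. This vanishes only if $v$ lies on the rectifiable curve $t\mapsto-\Phi(\tau,t)y(t)$, which has measure zero because $n\ge2$. A sufficiently small $v$ off this curve gives a control $\chi$ with $K\chi\ne0$ throughout $(0,T]$ and $c_i\cdot(K\chi)(t_i)>0$.

The fiber of $U(\chi)$ over $t$ is an open half-space containing $(K\chi)(t)$, so $U(\chi)$ is connected. The unit vector $\nu_{(t,(K\chi)(t))}$ is supported in $[0,t]$. It therefore tends weakly to $0$ as $t\to0$. $\square$

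The theorem covers every controllable constant pair $(A,B)$ with $n\ge2$ and independent inputs. In particular, failure from every nonoptimal starting point occurs for the double integrator:

$$\text{minimize}\quad\int_0^1L(t,y,\dot y)\,dt,\qquad\ddot y=u,\quad y(0)=\dot y(0)=0 .$$

The second group of applications consists of partial differential equations and one kernel space.

**Theorem 4.2.** *Each of the following defines a state map $Ku=y$ satisfying the nodal condition. In (i) and (iii), $\Omega$ is a bounded smooth domain.*

- (i) *The equation $-\Delta y=u$ with zero Dirichlet data, where $d\in\{2,3\}$, $H=L^2(\Omega)$, and $X=\overline\Omega$.*
- (ii) *The equation $y_t-y_{xx}=u$ or $y_{tt}-y_{xx}=u$ with zero initial and Dirichlet data, where $\Omega=(0,T)\times(0,1)$, $H=L^2(\Omega)$, and $X=\overline\Omega$.*
- (iii) *The equation $\Delta y=0$ with boundary values $u$, where $d\ge2$, $H=L^2(\partial\Omega)$, and $X=\Omega$.*
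- (iv) *The identity $y=u$, where $H$ is the reproducing kernel Hilbert space of $e^{-|x-x'|^2/2}$ on $X=\Omega=\mathbb R^d$ and $d\ge2$.*

*Thus Theorem 3.5 applies in all four cases, and Corollary 3.8 applies in (i) and (ii).*

*Proof.* All four maps are injective. In (i), $K$ maps boundedly into $H^2(\Omega)$. In (ii), it maps boundedly into $L^\infty(0,T;H_0^1)\cap H^1(0,T;L^2)$. Both spaces embed in a Hölder space on $X$, so $a$ is continuous. In (iii) and (iv), continuity follows from that of the Poisson and Gaussian kernels.

We treat (ii) first. Given probes $((t_i,x_i),c_i)$, choose $\delta\in(0,1/T)$ so that $\xi(t,x)=x+\delta t\,x(1-x)$ takes distinct values at their base points. Choose a polynomial $Q$ with $Q(\xi(t_i,x_i))=c_i$. The function $t^2x(1-x)Q(\xi(t,x))$ is the state of some $\chi\in H$. Its sign is constant along each level curve of $\xi$ in $\Omega$, and each such curve reaches $t=0$. By causality, $a((t,x),c)$ is supported in $(0,t)\times(0,1)$. Its normalization therefore tends weakly to $0$ as $t\to0$.

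In the other cases, given probes $(x_i,c_i)$, there is a harmonic polynomial $P$ with $P(x_i)=c_i$. Indeed, project orthogonally onto a plane in which the points remain distinct, identify the plane with $\mathbb C$, and take the real part of an interpolating polynomial. By the maximum principle, no component of $\{x\in\Omega:P(x)\ne0\}$ is relatively compact in $\Omega$. It therefore suffices to find a state with the same sign as $P$, and to show that $\nu_{(x,1)}\rightharpoonup0$ as $x$ leaves all compact subsets of $\Omega$.

In (iv), the state $P(x)e^{-|x|^2/2}$ belongs to $H$. The kernel sections have norm one and tend weakly to $0$ as $|x|\to\infty$.

In (iii), $P$ itself is a state. Moreover, $\|a(x,1)\|\to\infty$ as $x\to\partial\Omega$. Otherwise evaluation of continuous boundary data at some boundary point would be bounded in the $L^2(\partial\Omega)$ norm, which is false for $d\ge2$. Continuous data are dense and satisfy $|Ku|\le\|u\|_\infty$, so the weak convergence follows.

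In (i), put $\varphi=K1$. This function is smooth on $\overline\Omega$ and positive in $\Omega$, and $\varphi P$ is a state. Bounded controls are dense and satisfy $|Ku|\le\|u\|_\infty\varphi$. It remains to show that $\|a(x,1)\|/\varphi(x)\to\infty$ at the boundary. If this failed along a sequence tending to $x_0\in\partial\Omega$, testing with the states $\varphi\psi$ would give

$$|\psi(x_0)|\le C\,\|{-\psi}+2\nabla\varphi\cdot\nabla\psi+\varphi\Delta\psi\|_{L^2(\Omega)}\qquad(\psi\in C^\infty(\overline\Omega)). \tag{4.2}$$

Write $\varrho=|x-x_0|$, and take $\psi=\sigma(N^{-1}\log(1/\varrho))$. Here $\sigma$ is smooth, equals $0$ on $(-\infty,1]$, and equals $1$ on $[2,\infty)$. Then $\psi(x_0)=1$, and $\|\psi\|_{L^2}\to0$ as $N\to\infty$. Since $\varphi\le C\varrho$, the derivative terms in (4.2) are bounded by $C/(N\varrho)$ and supported where $e^{-2N}\le\varrho\le e^{-N}$. Their squared $L^2$ norm is $O(1/N)$. This contradicts (4.2). $\square$

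## 5. Consequences for Computation

The failure in Theorem 3.5 produces the dependence on discretization that motivates [5, 7]. For the problem constructed there, it occurs from every nonoptimal starting point.

**Proposition 5.1.** *Let $f$ be given by Theorem 3.5, fix stepsizes satisfying (3.2), and let $u^0\ne0$. Let $H_1\subset H_2\subset\cdots$ be finite-dimensional subspaces with dense union and orthogonal projections $\Pi_i$. Let $\{u_i^k\}_k$ be generated by PPA for $f|_{H_i}$ from $\Pi_iu^0$. Each of these sequences converges in norm to $0$. Nevertheless, for some $\delta>0$,*

$$\min\{k:\|u_i^k\|\le\delta\}\longrightarrow\infty\qquad(i\to\infty). \tag{5.1}$$

*Proof.* The first assertion follows from (3.31) and finite dimensionality. Let $\{u^k\}$ be the PPA sequence in $H$. Nonexpansiveness of the resolvent on $H_i$ gives

$$\|u_i^{k+1}-\Pi_iu^{k+1}\|\le\|u_i^k-\Pi_iu^k\|+\frac{\beta_k}{2\kappa}\|u^{k+1}-\Pi_iu^{k+1}\|.$$

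Thus $u_i^k\to u^k$ for each fixed $k$. Now take $\delta=\frac12\inf_k\|u^k\|$. $\square$

We report no numerical experiments, because the weights in (3.11) decay too quickly for floating-point computation. The theorem describes worst-case costs and makes no claim about typical ones.

## 6. Conclusion

For the state equations of Section 4, neither strict convexity nor infinite differentiability of the running cost makes PPA strongly convergent. Under any prescribed growth bound on the stepsizes, a single cost defeats every nonoptimal starting point. The anchor in schemes such as (1.3) therefore cannot simply be removed on these problem classes. When the point evaluations are continuous on a compact domain, quasianalyticity is exactly the regularity that restores strong convergence for strictly convex costs.

Two cases remain outside our argument. One is a scalar state on a time interval, where the nodal condition generally fails. The other is a state without bounded point evaluations, as in distributed $L^2$ control of the heat equation in two or more space dimensions.

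## References

[1] B. Martinet, "Régularisation d'inéquations variationnelles par approximations successives," *Revue Française d'Informatique et de Recherche Opérationnelle*, vol. 4, pp. 154–158, 1970.

[2] R. T. Rockafellar, "Monotone operators and the proximal point algorithm," *SIAM Journal on Control and Optimization*, vol. 14, pp. 877–898, 1976.

[3] O. Güler, "On the convergence of the proximal point algorithm for convex minimization," *SIAM Journal on Control and Optimization*, vol. 29, pp. 403–419, 1991.

[4] J.-B. Baillon, "Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$," *Journal of Functional Analysis*, vol. 28, pp. 369–376, 1978.

[5] M. V. Solodov and B. F. Svaiter, "Forcing strong convergence of proximal point iterations in a Hilbert space," *Mathematical Programming*, vol. 87, pp. 189–202, 2000.

[6] S. Kamimura and W. Takahashi, "Approximating solutions of maximal monotone operators in Hilbert spaces," *Journal of Approximation Theory*, vol. 106, pp. 226–240, 2000.

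[7] L. Huang, S. Liu, and W. Gao, "An approximate proximal point algorithm for maximal monotone inclusion problems," Hindawi, 2011.

[8] B. He, L. Liao, and Z. Yang, "A new approximate proximal point algorithm for maximal monotone operator," *Science in China, Series A*, vol. 46, pp. 200–206, 2003.

[9] H. S. Hundal, "An alternating projection that does not converge in norm," *Nonlinear Analysis*, vol. 57, pp. 35–61, 2004.

[10] H. H. Bauschke, E. Matoušková, and S. Reich, "Projection and proximal point methods: convergence results and counterexamples," *Nonlinear Analysis*, vol. 56, pp. 715–738, 2004.

[11] H. H. Bauschke and Tran Thanh Tung, "A family of alternating projection examples whose Cesàro means fail to converge strongly," arXiv:2611.14829, 2026.

[12] M. N. Bùi, H. Luo, and X. Wang, "The Douglas–Rachford algorithm for normal cones converges only weakly," arXiv:2610.26147, 2026.

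[13] "FISTA converges only weakly," arXiv:2612.10287, 2026.

[14] R. E. Bruck, "Asymptotic convergence of nonlinear contraction semigroups in Hilbert space," *Journal of Functional Analysis*, vol. 18, pp. 15–26, 1975.

[15] H. Brézis and P.-L. Lions, "Produits infinis de résolvantes," *Israel Journal of Mathematics*, vol. 29, pp. 329–345, 1978.

[16] J. M. Borwein, B. Sims, and M. K. Tam, "Norm convergence of realistic projection and reflection methods," arXiv:1312.7323, 2013.

[17] F. Pörner and D. Wachsmuth, "An iterative Bregman regularization method for optimal control problems with inequality constraints," arXiv:1603.05792, 2016.

[18] A. Genel and J. Lindenstrauss, "An example concerning fixed points," *Israel Journal of Mathematics*, vol. 22, pp. 81–86, 1975.

[19] M. D. P. Monteiro Marques, *Differential Inclusions in Nonsmooth Mechanical Problems*, Birkhäuser, 1993.

[20] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, 2nd edition, 1990.

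[21] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, 2nd edition, 2017.

[22] J. Bruna, A. Nagel, and S. Wainger, "Convex hypersurfaces and Fourier transforms," *Annals of Mathematics*, vol. 127, pp. 333–365, 1988.

[23] G. Gripenberg, "On the asymptotic behaviour of nonlinear contraction semigroups," *Mathematica Scandinavica*, vol. 44, pp. 385–397, 1979.
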